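# Multiple-Instance Learning from Feature-Wise Pooling: Sharp Limits for Independent Features

Claude

*Autonomous unpublished manuscript*

**Abstract**—A common approach to *multiple-instance learning* (MIL) pools each feature over the bag, for example by its minimum and maximum, and classifies the result. A recent method for similar, dissimilar, and unlabeled bags is of this kind, and its analysis bounds only the estimation error. We ask what *any* classifier can predict from pooled features. For bags of $r$ i.i.d. instances with independent features, we give three dimension-free answers. First, the excess squared risk of every pooled predictor is at least $1-1/r$ times that of the best instance-level model with an additive log-score. This holds for all $r\ge5$, and the constant is optimal. Second, for deterministic labels, the least squared risk is $\alpha-\alpha^{2-\kappa}+O(r^{-1/2})$, where $\alpha$ is the probability of a negative bag and $\kappa$ is the additive share of the variance of the instance label. Third, again for deterministic labels, the least classification error is within an absolute constant factor of that of the best instance classifier whose negative region is a product set. Hence, for large bags with a fixed class prior, pooling is asymptotically no better than predicting the majority class when the concept is a cube in dimension at least two, or a Gaussian halfspace bounded away from the axes. For cubes in fixed dimension, this persists for dependent features whose density is bounded above and below.

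**Index Terms**—Multiple-Instance Learning, Minimax Statistic, Approximation Error, Product Test

## 1 Introduction

In multiple-instance learning [2], a label is attached to a bag of instances, and the bag is positive exactly when one of its instances is. An *instance-level* method scores each instance and combines the scores. A *bag-level* method first summarizes the bag by a vector. A classical summary is the *minimax statistic* of Gärtner et al. [3], which lists the smallest and the largest value of each feature.

This statistic has been used for weaker forms of supervision. Bao et al. [4] used it for positive and unlabeled bags, and Feng et al. [1] for similar, dissimilar, and unlabeled bags. The latter work proposes both an instance-level and a bag-level method, and expects the second to be superior by Ockham's razor. Its generalization bound compares empirical and expected risks within the bag-level class. It leaves open whether that class contains a good classifier.

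Other work does not settle this either. Learning theory for MIL studies classifiers built from an instance hypothesis class [5], [6], [7]. Universality results for set functions embed each instance before pooling [8], and pooling operators have been compared experimentally [9]. None of these quantifies what is lost when the raw features are pooled one at a time, which forgets which values belonged to the same instance.

We therefore ask two questions. Can a bag-level classifier on pooled features do anything that a simple instance-level model cannot? How much of the bag label survives pooling? For bags of $r$ i.i.d. instances, our contributions are as follows:

- For independent features and $r\ge5$, we show that the best pooled predictor improves on an additive instance-level model by at most the factor $1-1/r$ in excess squared risk, and that this factor is optimal (Theorem 1).
- For independent features and deterministic labels, we determine the optimal squared risk up to $O(r^{-1/2})$ (Theorem 2) and the optimal classification error up to an absolute constant factor (Theorem 3).
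- We prove a lower bound on the error for dependent features whose density relative to a product distribution is bounded above and below (Theorem 4).

These results concern approximation error, so they apply to any amount and any type of supervision.

Section 2 reviews the background, Section 3 states the results, and Section 4 applies them to standard concepts. Section 5 concludes, and the appendices contain the proofs.

## 2 Preliminaries

### 2.1 Feature-Wise Pooling

Write a bag $X=(\boldsymbol x_1,\dots,\boldsymbol x_r)$, with $r\ge2$, as an $r\times d$ array with entries $x_i^{(j)}$. A function of $X$ is *pooled* if it is unchanged when each column is permuted separately. A *feature-wise statistic* is a vector $\boldsymbol s=(s_1,\dots,s_d)$ in which $s_j$ is a symmetric function of column $j$. Examples are the minimax statistic, means, quantiles, and histograms.

Every function of a feature-wise statistic is pooled. In particular, the bag-level classifier in [1, Eqs. (4)–(6)] is pooled for every kernel degree and every training set.

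To *shuffle* a bag is to apply an independent uniform permutation to each column. Let $PG(X)$ be the average of $G$ over the shuffles of $X$. If the rows are i.i.d. and the features are independent, shuffling preserves the law of $X$. Then $P$ is the orthogonal projection in $L^2$ onto the pooled functions.

### 2.2 The Product Test

For a unit vector $\psi$ in a tensor product of $d$ Hilbert spaces, let
$$\omega(\psi)=\max_{\|g_1\|=\dots=\|g_d\|=1}\langle\psi,g_1\otimes\dots\otimes g_d\rangle^2 .$$
The maximum is attained because the form is weakly continuous on products of unit balls. For a nonzero vector, $\omega$ refers to its normalization.

Let $P=P_1\otimes\dots\otimes P_d$, where $P_j$ symmetrizes the $r$ copies of the $j$-th space. For $L^2$ spaces this is the shuffling operator above. In quantum information, $\|P\psi^{\otimes r}\|^2$ is the acceptance probability of the *$r$-copy product test*.

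For $r=2$, Harrow and Montanaro [10] proved that this test is sound independently of $d$. Soleimanifar and Wright [11] gave a sharper inductive proof, and Beckey et al. [12] an optimal analysis. Larger $r$ has been used to approximate $\omega$ [13] and for tolerant testing [14]. We need to know the rejection probability up to a factor tending to one, even when $1-\omega$ is of order $1/r$. We obtain this in Lemma 1 by extending the induction of [11]. We are not aware of an earlier bound of this form.

Two other problems are related. The *broken sample problem* [15] studies the shuffling of two columns. *AND testing* [16] asks a stability question like that of Theorem 3, for two binary instances pooled by their minimum.

## 3 Multiple-Instance Learning from Pooled Features

### 3.1 Generation Process of Bags

As in [5], [6], a bag consists of $r$ i.i.d. labeled instances with marginal $\mu$. Except where we discuss dependent features, $\mu=\mu_1\otimes\dots\otimes\mu_d$. The factors are arbitrary probability spaces, so a "feature" may also be a block of dependent coordinates. Define
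$$f(\boldsymbol x)=p(y=-1\mid\boldsymbol x),\qquad F(X)=p(Y=-1\mid X)=\prod_{i=1}^r f(\boldsymbol x_i).$$
Let $\pi=p(y=+1)\in(0,1)$, $\theta=p(Y=+1)$, and $\alpha=1-\theta=(1-\pi)^r$. Labels are *deterministic* if $f$ is the indicator of a set $A$, the negative region.

A predictor $G$ of the event $\{Y=-1\}$ has excess squared risk $\|F-G\|^2$, where the norm is that of $L^2(\mu^r)$. The best pooled predictor is $PF$, with excess risk
$$\mathcal E_{\rm bag}=\|F-PF\|^2 .$$
Pairwise similarity measures this quantity directly. For deterministic labels and a shuffled copy $X'$ of $X$,
$$p(Y\ne Y')=2\|F\|^2-2\langle F,PF\rangle=2\mathcal E_{\rm bag}.$$
An annotator who only compares bags can thus estimate $\mathcal E_{\rm bag}$ without knowing any label or class prior.

In [1], [4], positive bags are drawn from $\mu^r$ without conditioning on a positive instance. There the likelihood ratio of negative to positive bags is $F/\alpha$ before shuffling and $PF/\alpha$ after it. So $PF$ is the relevant object in that model too.

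### 3.2 Comparison with an Instance-Level Model

Consider instance scores whose logarithm is additive, combined by the noisy-OR rule:
$$g(\boldsymbol x)=\prod_{j=1}^d g_j(x^{(j)}),\qquad G_g(X)=\prod_{i=1}^r g(\boldsymbol x_i),\qquad 0\le g_j\in L^2(\mu_j).$$
We allow $g$ to exceed one, since truncating $G_g$ at one only lowers its risk. Let $\mathcal E_{\rm ins}=\min_g\|F-G_g\|^2$, and put
$$K_r=\max\Big\{\frac1r,\ \frac{r+1}{2^r}\Big\}.$$
Thus $K_r\le3/4$ for all $r\ge2$, and $K_r=1/r$ for $r\ge5$.

**Theorem 1.** *For independent features and any $f$, we have $\mathcal E_{\rm ins}=\|f\|^{2r}(1-\omega(f)^r)$ and*
$$(1-K_r)\,\mathcal E_{\rm ins}\le\mathcal E_{\rm bag}\le\mathcal E_{\rm ins}.$$
*For every $r\ge5$, the constant $1-1/r$ is optimal, already for two binary features and deterministic labels.*

The optimal $g$ is the best rank-one approximation of $f$, so one model serves all bag sizes. The theorem also describes the Bayes classifier of any particular statistic.

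**Corollary 1.** *Assume independent features, and let $g$ be optimal. For a feature-wise statistic $\boldsymbol s$, put $c_j(s_j)=\mathbb E[\prod_i g_j(x_i^{(j)})\mid s_j]$. The additive rule that predicts $Y=-1$ when $\sum_j\log c_j(s_j)>-\log2$ has error at most $\sqrt{K_r}$ above that of the best classifier based on $\boldsymbol s$.*

For the minimax statistic and atomless $\mu_j$,
$$c_j(a,b)=g_j(a)\,g_j(b)\,\mathbb E\big[g_j(x^{(j)})\mid a<x^{(j)}<b\big]^{r-2}.$$
Once each feature is suitably transformed, interactions between features, such as the cross terms of a polynomial kernel, can lower the error by at most $1/\sqrt r$ for $r\ge5$.

### 3.3 The Optimal Squared Risk

Let $f_j=\mathbb E[f\mid x^{(j)}]$, and define
$$\kappa=\frac{\sum_j\operatorname{Var}(f_j)}{\operatorname{Var}(f)}\in[0,1].$$
This is the sum of the first-order Sobol indices of $f$ [17].

**Theorem 2.** *For independent features and deterministic labels,*
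$$\mathcal E_{\rm bag}=\alpha-\alpha^{2-\kappa}+O(r^{-1/2}),$$
*with an absolute implied constant. The naive Bayes predictor $\min\{1,G_0\}$, where*
$$G_0(X)=\alpha\prod_{i=1}^r\prod_{j=1}^d\frac{f_j(x_i^{(j)})}{1-\pi},$$
*attains this risk up to $O(r^{-1/2})$. Every pooled classifier has error at least*
$$\min\{\theta,1-\theta\}-\sqrt\kappa-O(r^{-1/4}).$$

The formula interpolates between the risk $\alpha-\alpha^2$ of a constant predictor and zero risk. For balanced bags, the best pooled predictor explains a fraction $2^\kappa-1+O(r^{-1/2})$ of the label variance. The dimension and the concept enter the leading term only through $\kappa$.

### 3.4 The Optimal Classification Error

For a product set $B=B_1\times\dots\times B_d$, the *product-set rule* calls an instance negative if it lies in $B$, and a bag negative if all its instances are. Let $\varepsilon_{\rm set}$ be the infimum of the bag errors of these rules. Let $\varepsilon_{\rm bag}$ be the least error of a pooled classifier.

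**Theorem 3.** *For independent features, deterministic labels, and all $r\ge2$ and $d\ge1$,*
$$\varepsilon_{\rm bag}\le\varepsilon_{\rm set}\le1000\,\varepsilon_{\rm bag}.$$

We have not optimized the constant. The theorem shows that pooling suits concepts whose *negative* region is a product set. The classical rectangle model [2] assumes this of the *positive* region.

Independence cannot simply be dropped. Let $x^{(2)}$ be uniform on $\{1,\dots,M\}$ and independent of $y$. Let $x^{(1)}=x^{(2)}+\mathbb 1[y=+1]$ and $\theta=1/2$. The column means then determine $Y$. However, a product set that contains a fraction $1-\delta$ of the negative instances contains at least a fraction $1-2\delta-1/M$ of the positive ones. If it accepts three quarters of the negative bags, then $r\delta\le\log(4/3)$. For $M\ge50r$ it then accepts at least two fifths of the positive bags. Hence $\varepsilon_{\rm set}\ge1/8$.

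### 3.5 Dependent Features

Pooling can also fail under dependence. Let $p_+^{(j)}$ be the $j$-th marginal of the law $p_+$ of a positive instance.

**Theorem 4.** *Suppose that $0<\tau\le d\mu/dq\le\Lambda$ for a product distribution $q=q_1\otimes\dots\otimes q_d$. Put $c=r\pi$ and $\chi=\sum_j\chi^2(p_+^{(j)}\|q_j)$. Every pooled classifier has error at least*
$$\min\{\theta,1-\theta\}-(c+c^2)e^c\,\delta,\qquad \delta=\sqrt{\frac{\chi}{\tau r}+\frac{2\Lambda}{\tau^2cr}}+\sqrt{\frac{\Lambda}{\tau r}}.$$

For fixed $c$, $\tau$, and $\Lambda$, pooling therefore has no asymptotic advantage over the majority class when $\chi=o(r)$.

## 4 Examples

We fix $\theta\in(0,1)$ and let $r\to\infty$, so that $\pi=\Theta(1/r)$. In each example, the true instance classifier has zero bag error.

### 4.1 Axis-Parallel Rectangles

Let the features be independent, and let the positive region be a rectangle whose sides have probabilities $p_1,\dots,p_d$. Then $\operatorname{Var}(f_j)=\pi^2(1/p_j-1)$, so
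$$\kappa=\frac{\pi}{1-\pi}\sum_j\Big(\frac1{p_j}-1\Big).$$
For a cube, meaning $p_j=\pi^{1/d}$, the sum decreases with $d$. Hence $\kappa\le2\sqrt\pi$ for all $d\ge2$. By Theorem 2, every pooled classifier has error at least $\min\{\theta,1-\theta\}-O(r^{-1/4})$, uniformly in $d\ge2$.

Now fix $d\ge2$, and let $\mu$ be any distribution on $[0,1]^d$ with density in $[\tau,\Lambda]$. Let the positive region be a geometric cube of side $a$, and let $q$ be uniform. Each $p_+^{(j)}$ has density at most $\Lambda/(\tau a)$, and $a\ge(\pi/\Lambda)^{1/d}$. So $\chi=O(r^{1/d})$, and Theorem 4 gives error at least $\min\{\theta,1-\theta\}-O(r^{-(d-1)/(2d)})$.

### 4.2 Gaussian Halfspaces

Let $\mu=\mathcal N(0,I_d)$, and let $\boldsymbol x$ be positive when $\boldsymbol w^\top\boldsymbol x>t$, with $\|\boldsymbol w\|_2=1$. If $\boldsymbol w$ is a coordinate vector, the minimax statistic determines $Y$.

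Suppose instead that $\|\boldsymbol w\|_\infty\le\rho<1$. Let $\hat h_k$ be the normalized Hermite coefficients of $h(z)=\mathbb 1[z>t]$. Gaussian hypercontractivity [18] states that $\sum_k\rho^{2k}\hat h_k^2\le\|h\|_{1+\rho^2}^2$. Therefore
$$\sum_j\operatorname{Var}(f_j)=\sum_{k\ge1}\hat h_k^2\sum_jw_j^{2k}\le\rho^{-2}\sum_{k\ge1}\rho^{2k}\hat h_k^2\le\rho^{-2}\pi^{2/(1+\rho^2)}.$$
Thus $\kappa=O(r^{-(1-\rho^2)/(1+\rho^2)})$, uniformly in $d$. Rotating the concept away from the axes by any fixed angle raises the best pooled error from zero to $\min\{\theta,1-\theta\}-o(1)$.

## 5 Conclusion

We determined how much of a bag label survives feature-wise pooling when instances are i.i.d. and features are independent. The best pooled predictor is matched, up to a sharp factor, by an additive instance-level model. For deterministic labels and large bags, its risk is governed by the first-order Sobol indices of the concept.

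The main limitation is the distributional assumption. Theorems 1–3 need independent features, and Theorem 4 needs a bounded density ratio. Our results also say nothing about estimation error or running time, so they do not conflict with the experiments of [1]. Strongly dependent features in high dimension remain open.

## Appendix A: Proofs of Theorem 1 and Corollary 1

**Lemma 1.** *For every unit vector $\psi$ in a tensor product of $d$ Hilbert spaces and every $r\ge2$,*
$$\omega(\psi)^r\le\|P\psi^{\otimes r}\|^2\le K_r+(1-K_r)\,\omega(\psi)^r .$$

*Proof.* The lower bound holds because $P$ fixes $g^{\otimes r}$ for every product vector $g$. For the upper bound, write $K=K_r$. By continuity, we may assume that all the spaces are finite-dimensional.

*Step 1: a scalar inequality.* Let $\lambda=\lambda_1\ge\lambda_2\ge\dots$ be a probability vector $\boldsymbol\lambda$. Let $h_r(\boldsymbol\lambda)$ be the sum of all its monomials of degree $r$. We claim that
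$$h_r(\boldsymbol\lambda)-\lambda^r\le K(1-\lambda^r).\tag{1}$$

Suppose that $\lambda\le1/2$. Then $\boldsymbol\lambda$ is a convex combination of permutations of $(\frac12,\frac12,0,\dots)$. The function $h_r$ is convex, because $h_r(\boldsymbol\lambda)=\mathbb E(\sum_a\lambda_a\xi_a)^r/r!$ for independent standard exponentials $\xi_a$. Hence $h_r(\boldsymbol\lambda)\le(r+1)/2^r\le K$, which implies (1).

Suppose that $\lambda>1/2$, and put $t=(1-\lambda)/\lambda<1$. Since $h_k(\lambda_2,\lambda_3,\dots)\le(1-\lambda)^k$,
$$h_r(\boldsymbol\lambda)-\lambda^r\le\lambda^r\sum_{k=1}^rt^k,\qquad 1-\lambda^r=\lambda^r\sum_{k=1}^r\binom rkt^k.\tag{2}$$
For $1\le k<r$ we have $K\binom rk\ge1$ and $t^k\ge t^r$. Therefore
$$\sum_{k=1}^r\Big(K\binom rk-1\Big)t^k\ge t^r\big(K(2^r-1)-r\big)\ge0,$$
where we used $K\ge(r+1)/2^r\ge r/(2^r-1)$. This proves (1).

*Step 2: induction on $d$.* The case $d=1$ is trivial, since $\omega=1$. For $d\ge2$, take a singular value decomposition $\psi=\sum_a\sqrt{\lambda_a}\,u_a\otimes v_a$ between the first space and the others. Write $P=P_1\otimes P'$.

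For a multiset $\mathbf m$ of $r$ indices, let $U_{\mathbf m}$ be the normalized sum of $u_{a_1}\otimes\dots\otimes u_{a_r}$ over the $N_{\mathbf m}$ distinct orderings of $\mathbf m$. Define $V_{\mathbf m}$ in the same way, and put $\lambda^{\mathbf m}=\prod_i\lambda_{a_i}$. The operator $P_1$ maps each ordering to $U_{\mathbf m}/\sqrt{N_{\mathbf m}}$, so
$$(P_1\otimes I)\psi^{\otimes r}=\sum_{\mathbf m}\sqrt{\lambda^{\mathbf m}}\;U_{\mathbf m}\otimes V_{\mathbf m}.$$
The $U_{\mathbf m}$ are orthonormal and the $V_{\mathbf m}$ are unit vectors. Hence
$$\|P\psi^{\otimes r}\|^2=\sum_{\mathbf m}\lambda^{\mathbf m}\|P'V_{\mathbf m}\|^2\le\lambda^r\|P'v_1^{\otimes r}\|^2+h_r(\boldsymbol\lambda)-\lambda^r.\tag{3}$$
By induction and (1), this is at most
$$\lambda^r\big(K+(1-K)\omega(v_1)^r\big)+K(1-\lambda^r)=K+(1-K)\big(\lambda\,\omega(v_1)\big)^r.$$
Testing $\psi$ against product vectors with first factor $u_1$ gives $\omega(\psi)\ge\lambda\,\omega(v_1)$. ∎

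*Proof of Theorem 1.* Since $f\ge0$, the maximum defining $\omega(f)$ is attained at nonnegative factors. For a nonnegative unit product function $g$,
$$\min_{t\ge0}\|F-tG_g\|^2=\|f\|^{2r}-\langle f,g\rangle^{2r},$$
and the optimal $t$ can be absorbed into $g$. This gives the formula for $\mathcal E_{\rm ins}$. With $\psi=f/\|f\|$, we also have $\mathcal E_{\rm bag}=\|f\|^{2r}(1-\|P\psi^{\otimes r}\|^2)$. Lemma 1 now gives both inequalities.

For optimality, take two Bernoulli$(p)$ features with $p<1/2$, and let $f=\mathbb 1[x^{(1)}=x^{(2)}]$. Then $\boldsymbol\lambda=(\lambda,1-\lambda)$ with $t=p^2/(1-p)^2$, and $\omega(f)=\lambda$. For $d=2$, each $V_{\mathbf m}$ is fixed by $P'$, so (2) and (3) are equalities. Thus
$$\frac{\mathcal E_{\rm bag}}{\mathcal E_{\rm ins}}=1-\frac{\sum_{k=1}^rt^k}{\sum_{k=1}^r\binom rkt^k}\longrightarrow1-\frac1r\qquad(p\to0).\qquad∎$$

*Proof of Corollary 1.* Constant scores are allowed, so $\mathcal E_{\rm ins}\le\operatorname{Var}(F)\le1/4$. Since $G_g$ is pooled,
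$$\|PF-G_g\|^2=\mathcal E_{\rm ins}-\mathcal E_{\rm bag}\le K_r/4.$$
Now condition on $\boldsymbol s$. We have $\mathbb E[PF\mid\boldsymbol s]=p(Y=-1\mid\boldsymbol s)$, and $\mathbb E[G_g\mid\boldsymbol s]=\prod_jc_j(s_j)$ because the columns are independent. These two functions are therefore within $\sqrt{K_r}/2$ in $L^1$. The excess error of a plug-in classifier is at most twice this distance. ∎

## Appendix B: Proof of Theorem 2

All implied constants are absolute, and we may assume that $r$ is large.

If $\alpha<1/r$, then $\mathcal E_{\rm bag}$ and $\alpha-\alpha^{2-\kappa}$ both lie in $[0,\alpha]$. The risk of $\min\{1,G_0\}$ is at most $\mathbb EF+\mathbb EG_0=2\alpha$. So the first two claims hold in this case.

Assume now that $c:=\log(1/\alpha)\le\log r$. Write $f=(1-\pi)(1+u)$, and let $u=\sum_{T\ne\emptyset}u_T$ be the orthogonal (Hoeffding) decomposition over sets $T$ of features. Put
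$$v=\|u\|^2=\frac\pi{1-\pi},\qquad a=\sum_j\|u_{\{j\}}\|^2=\kappa v.$$
Then $(1+v)^r=1/\alpha$, so $v=O(c/r)$.

Consider $\gamma=\prod_j(1+w_j)$, where $w_j$ is a mean-zero function of $x^{(j)}$, and put $b=\sum_j\|w_j\|^2$. The components of $\gamma$ of order at least two have squared norm $R\le e^b-1-b$. Thus
$$\|\gamma\|^2=1+b+R,\qquad\Big|\langle1+u,\gamma\rangle-1-\sum_j\langle u_{\{j\}},w_j\rangle\Big|\le\sqrt{vR}.\tag{4}$$
For $\gamma_0=\prod_j(1+u_{\{j\}})$, it follows that both $\|\gamma_0\|^2$ and $\langle1+u,\gamma_0\rangle$ equal $1+a+O(v^{3/2})$.

Let $W=\omega(f)/(1-\pi)$, which is the maximum of $\langle1+u,\gamma\rangle^2/\|\gamma\|^2$ over product functions. The choice $\gamma_0$ gives $W\ge1+a-O(v^{3/2})$.

For the upper bound, a nonnegative maximizer can be scaled to the form $\prod_j(1+w_j)$. Put $z^2=\|\gamma\|^2-1\ge b$. Since $W\ge1$, we have $(1+z\sqrt v)^2\ge1+z^2$, so $z\le2\sqrt v/(1-v)$. Hence $b=O(v)$ and $R=O(v^2)$. By (4) and the Cauchy–Schwarz inequality,
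$$W\le\frac{\big(1+\sqrt{ab}+O(v^{3/2})\big)^2}{1+b}\le1+a+O(v^{3/2}).$$

Any number $Z=1+a+O(v^{3/2})$ satisfies $\log Z=\kappa\log(1+v)+O(v^{3/2})$. Therefore
$$\alpha^2Z^r=\alpha^{2-\kappa}\big(1+O(c^{3/2}r^{-1/2})\big)=\alpha^{2-\kappa}+O(r^{-1/2}),\tag{5}$$
where the last step uses $\alpha^{2-\kappa}\le e^{-c}$.

Theorem 1 gives $\mathcal E_{\rm bag}=\alpha-\alpha^2W^r+O(1/r)$, so (5) proves the first claim. The second follows from (5) and
$$\|F-G_0\|^2=\alpha-2\alpha^2\langle1+u,\gamma_0\rangle^r+\alpha^2\|\gamma_0\|^{2r}.$$

Finally, for every $\alpha$,
$$\operatorname{Var}(PF)=\alpha-\mathcal E_{\rm bag}-\alpha^2=\alpha^{2-\kappa}-\alpha^2+O(r^{-1/2}),$$
and $\alpha^{2-\kappa}-\alpha^2\le\kappa\alpha\log(1/\alpha)\le\kappa$. The least pooled error is $\mathbb E\min\{PF,1-PF\}$, which is at least $\min\{\alpha,1-\alpha\}-\sqrt{\operatorname{Var}(PF)}$. ∎

## Appendix C: Proof of Theorem 3

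We write $\cos$ and $\sin$ for the angle between two lines in $L^2$. The next lemma adapts the characteristic-function argument from the proof of the three-series theorem.

**Lemma 2.** *If $\mu(A)>0$ and $\omega(\mathbb 1_A)=1-\eta$, then some product set $B$ of positive measure satisfies $\sin^2(\mathbb 1_A,\mathbb 1_B)\le125\eta$.*

*Proof.* We may assume that $\eta<1/125$. Choose nonnegative unit factors $g_j$ and $b>0$ such that $g=\prod_jg_j$ satisfies $\|g-b\mathbb 1_A\|^2=\eta$.

Draw $\boldsymbol x$ from the product distribution $g^2\mu$. The variables $L_j=\log g_j(x^{(j)})$ are independent. Put $L=\sum_jL_j-\log b$ and $\ell(z)=\min\{1,(1-e^{-z})^2\}$. Then $\mathbb E\ell(L)\le\|g-b\mathbb 1_A\|^2=\eta$.

We use three elementary inequalities:
$$\min\{2,z^2/2\}\le3\ell(z),\qquad\ell(z)\le2.1\min\{1,z^2\},\qquad1-\frac{\sin z}z\ge\frac{\min\{1,z^2\}}7 .$$
The first follows from $\ell(z)\ge(1-e^{-|z|})^2$ and concavity on $[0,2]$. The second follows from $e^z-1\le z/\log2$ on $[0,\log2]$. The third follows from Taylor's formula for $|z|\le1$, and from $\sin z/z\le\sin1$ for $|z|\ge1$.

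Let $\varphi_j$ be the characteristic function of $L_j$. For $t\in[0,1]$, the first inequality gives $\prod_j|\varphi_j(t)|\ge\mathbb E\cos(tL)\ge1-3\eta$. Hence
$$\sum_j\big(1-|\varphi_j(t)|^2\big)\le-2\log(1-3\eta)\le7\eta.$$
Here $1-|\varphi_j(t)|^2=\mathbb E[1-\cos t(L_j-L_j')]$ for an independent copy $L_j'$. Integrating over $t\in[0,1]$ and using the third inequality yields
$$\sum_j\mathbb E\min\{1,(L_j-L'_j)^2\}\le49\eta.$$
Fix values $m_j$ of the $L_j'$ for which this bound still holds. By the second inequality, $\sum_j\mathbb E\ell(L_j-m_j)\le103\eta$.

Put $B_j=\{g_j\ge e^{m_j}/2\}$. Then $\|g_j-e^{m_j}\mathbb 1_{B_j}\|^2=\mathbb E\ell(L_j-m_j)<1$. So $B=\prod_jB_j$ has positive measure, and
$$\cos^2(g,\mathbb 1_B)=\prod_j\cos^2(g_j,\mathbb 1_{B_j})\ge1-103\eta.$$
The triangle inequality for sines gives $\sin^2(\mathbb 1_A,\mathbb 1_B)\le(1+\sqrt{103})^2\eta\le125\eta$. ∎

*Proof of Theorem 3.* Product-set rules are pooled, which gives the first inequality.

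For the second, take $B$ from Lemma 2, and put $\beta=\cos^2(\mathbb 1_{A^r},\mathbb 1_{B^r})=\cos^{2r}(\mathbb 1_A,\mathbb 1_B)$. The map $x\mapsto1-(1-x)^r$ is increasing and concave on $[0,1]$, and vanishes at zero. Hence $1-\beta\le125(1-\omega(f)^r)$.

Let $x=\mu^r(A^r\cap B^r)/\alpha$. Then $\mu^r(B^r)=\alpha x^2/\beta$ and $x\in[\beta,1]$. The rule given by $B$ has error $\alpha(1-2x+x^2/\beta)$. By convexity in $x$, this is at most $\alpha(1-\beta)/\beta$.

If $\beta\ge1/2$, we use this rule. Otherwise we use the empty set, whose error is $\alpha$. In both cases,
$$\varepsilon_{\rm set}\le2\alpha(1-\beta)\le250\,\mathcal E_{\rm ins}\le1000\,\mathcal E_{\rm bag}\le1000\,\varepsilon_{\rm bag}.$$
The last step holds because the error of a $\{0,1\}$-valued predictor is its squared risk. ∎

## Appendix D: Proof of Theorem 4

*Step 1: one instance in a product background.* Let $\nu$ have density $1+u$ with respect to $q$, and let $u=\sum_{T\ne\emptyset}u_T$ be the Hoeffding decomposition under $q$. Shuffle one instance from $\nu$ together with $m-1$ instances from $q$. The result has density $1+P[u(\boldsymbol x_1)]$ with respect to $q^m$.

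A shuffled copy of $u_T(\boldsymbol x_1)$ is orthogonal to $u(\boldsymbol x_1)$ unless the first entry of every column in $T$ stays in place. This has probability $m^{-|T|}$, so
$$\|P[u(\boldsymbol x_1)]\|^2=\sum_{T\ne\emptyset}m^{-|T|}\|u_T\|^2.$$
For $\nu=p_+$, the density is at most $\Lambda/\pi$, and the sum is at most $\chi/m+\Lambda/(\pi m^2)$. For $\nu=\mu$, the sum is at most $\Lambda/m$. The square roots of these quantities bound the $L^1$ distances to $q^m$.

*Step 2: replacing one instance.* Let $D_k$ be the law of a shuffled bag with $k$ instances from $p_+$ and $r-k$ from $\mu$. Fix $k<r$ and put $n=r-k$. The bags behind $D_k$ and $D_{k+1}$ differ in one instance and share $n-1$ instances from $\mu$.

Since $\mu\ge\tau q$, we may generate a number $M\sim\mathrm{Bin}(n-1,\tau)$ of these shared instances from $q$. Condition on which ones they are, and shuffle them with the differing instance first. Appending the remaining rows and shuffling again cannot increase the $L^1$ distance.

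We now apply Step 1 with $m=M+1$, Jensen's inequality, and the bounds $\mathbb E(M+1)^{-1}\le1/(\tau n)$ and $\mathbb E(M+1)^{-2}\le2/(\tau n)^2$. This gives
$$\|D_{k+1}-D_k\|_1\le\sqrt{\frac\chi{\tau n}+\frac{2\Lambda}{\pi\tau^2n^2}}+\sqrt{\frac\Lambda{\tau n}}\le\frac rn\,\delta\le(k+1)\delta.$$
Therefore $\|D_k-D_0\|_1\le k^2\delta$.

*Step 3: the two classes.* Let $D_+$ and $D_-$ be the laws of shuffled positive and negative bags. A negative instance has law $(\mu-\pi p_+)/(1-\pi)$. Expanding its $r$-th tensor power gives
$$\alpha(D_--D_0)=\sum_{k=0}^r\binom rk(-\pi)^k(D_k-D_0).$$
Since $D_0=\alpha D_-+\theta D_+$, we obtain
$$\alpha\theta\|D_+-D_-\|_1\le\delta\sum_{k\ge0}\frac{k^2c^k}{k!}=(c+c^2)e^c\delta.$$
Shuffling does not change the output of a pooled classifier. Its error is therefore at least $\min\{\alpha,\theta\}(1-\frac12\|D_+-D_-\|_1)$. The claim follows because $\min\{\alpha,\theta\}\le2\alpha\theta$. ∎
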